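# Necessary and Sufficient Gains for Fixed-Time Convergence of Proximal Neurodynamic Flows for the Nonconvex $L_{1-\beta2}$ Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a rescaled proximal flow reaches a KKT point of $L_{1-\beta2}$-regularized least squares in fixed time. The speed of the flow is $\omega(\|x\|)\phi(\|r\|)$, where $r$ is the proximal residual and the gains $\omega,\phi$ are positive, continuous, and nondecreasing. We assume that the sensing matrix $A$ has no zero column and that the step satisfies $\tau\|A\|^2<1$. Fixed-time convergence holds for all such data if and only if $\int_0^\infty dR/\omega(R)$ and $\int_0^1du/\phi(u^3)$ are finite. For almost every observation, $\phi(u)$ replaces $\phi(u^3)$. For $\tau\|A\|^2\le1/2$, a time budget independent of the data exists if and only if the first integral is finite and $\phi(0^+)>0$, and the best budget is then $2^{\Theta(n)}$ in dimension $n$. These results remove the restricted isometry and small-parameter hypotheses from the theorem of Zhao, Liao, and He. They also correct it: without the gain $\omega$, the settling time is unbounded for every underdetermined instance.

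## 1 Introduction

Compressed sensing seeks a sparse vector $x\in\mathbb R^n$ from a noisy observation $y\approx Ax$, where $A\in\mathbb R^{m\times n}$ and usually $m\ll n$ (Candès, Romberg, & Tao, 2006). A widely used model is

$$\min_{x\in\mathbb R^n}F(x)=\lambda(\|x\|_1-\beta\|x\|_2)+\tfrac12\|Ax-y\|_2^2,\qquad\lambda>0,\ \beta\in[0,1].\tag{1.1}$$

It is the Lasso for $\beta=0$ and the nonconvex $L_{1-2}$ model for $\beta=1$ (Yin, Lou, He, & Xin, 2015; Lou & Yan, 2018).

Neurodynamic approaches solve such problems with continuous-time systems. Rozell, Johnson, Baraniuk, and Olshausen (2008) introduced the locally competitive algorithm. Garg and Baranwal (2020) rescaled the proximal flow of the Lasso by two powers of its residual, with exponents $a<1<b$, and called the result CAPPA. Zhao, Liao, and He (2022) extended this design to problem 1.1 under the name FTSNF. Their theorem 2 asserts fixed-time convergence from every initial point under the restricted isometry property (RIP), an upper bound on $\lambda\beta$, and a restriction on $a$.

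Other fixed-time results also need strong structure. Garg, Baranwal, Gupta, and Benosman (2023) and Khan, Varshney, and Ahmad (2026) assume strong monotonicity or pseudomonotonicity. Ozaslan and Jovanović (2024) assume global exponential stability and a vector field that grows at infinity. Wu et al. (2026) obtain a settling time independent of the data and the dimension, but for the convex, ridge-regularized Lasso and with a Newton-type flow. For $L_{1-2}$, Hu, Wang, and Yang (2026) prove geometric convergence of thresholding iterations, up to a tolerance, under RIP. We know of no fixed-time result for the nonconvex problem 1.1 with a general matrix.

We multiply FTSNF by one scalar gain that depends on $\|x\|_2$ and call the result the state-weighted neurodynamic flow (SWNF). For matrices without zero columns and steps with $\tau\|A\|^2<1$, our contributions are the following:

- We characterize the gains that give fixed-time convergence to a KKT point for all $A,y,\lambda,\beta$. For the power gains of FTSNF with the weight $1+\|x\|_2^2$, the condition is exactly $a<1/3$. For almost every $y$, and for the Lasso, it is $a<1$.
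- For $\tau\|A\|^2\le1/2$, we characterize the gains that give a data-independent time budget. We prove upper and lower bounds on this budget, both exponential in $n$.
- We show that the weight is indispensable. If $m<n$, the settling times of FTSNF and CAPPA grow at least linearly along a ray of initial points, so their published global statements need correction.
- Under RIP and explicit conditions on $\beta$ and $\lambda$ at a sparse KKT point, we give a closed-form budget for reaching the global minimizer from any initial point.

Section 2 collects definitions and lemmas. Section 3 introduces SWNF and proves the sufficiency half of the main result, theorem 3. Section 4 treats special cases, section 5 gives the examples that prove necessity, and section 6 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_B^2=x^TBx$. The positive and negative parts of $x$ are $x_+,x_-\ge0$, and $\mathbf 1=(1,\dots,1)^T$. Vectors supported in $S$ form the space $\mathbb R^S$, and $A_S$ is the corresponding submatrix. The letters $c,C$ denote positive constants that may depend on the instance and change between lines.

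## 2 System Stability

Consider a differential inclusion

$$\dot x\in\mathcal F(x),\qquad x\notin FP,\tag{2.1}$$

where $FP$ is a closed set of rest points. A *trajectory* is a locally Lipschitz curve $x:[0,T)\to\mathbb R^n\setminus FP$ that satisfies equation 2.1 almost everywhere and cannot be extended. We call $T\le\infty$ its *settling time*. As in Zhao et al. (2022), the state is held fixed once it reaches $FP$.

**Definition 1** (cf. Polyakov, 2012). *System 2.1 is fixed-time convergent if a trajectory starts from every point outside $FP$, every trajectory converges to a point of $FP$ as $t\uparrow T$, and the settling times have a common finite bound.*

We do not require Lyapunov stability, since problem 1.1 may have saddle points.

**Definition 2** (RIP). *The constant $\eta_s$ is the least $\eta$ such that $(1-\eta)\|x\|^2\le\|Ax\|^2\le(1+\eta)\|x\|^2$ for all $s$-sparse $x$.*

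**Lemma 1** (Foucart & Rauhut, 2013, theorems 4.25 and 6.13). *If $\eta_{2s}<4/\sqrt{41}$, there are $C_1,C_2>0$, depending only on $\eta_{2s}$, such that for all $z$ and all $s$-sparse $x$,*

$$\|z-x\|\le\frac{C_1}{\sqrt s}(\|z\|_1-\|x\|_1)+C_2\|A(z-x)\|.$$

The next lemma is a version of the talweg estimate of D'Acunto and Kurdyka (2021). The appendix proves it with the stated constant.

**Lemma 2.** *Let $\Phi$ be a polynomial of degree at most 3 on $\mathbb R^N$, and let $\mathfrak m(v)=\inf\{\|\nabla\Phi(\xi)\|:\|\xi\|\le R,\ \Phi(\xi)=v\}$, with $\inf\emptyset=\infty$. Then*

$$\int_{\mathbb R}\frac{dv}{\mathfrak m(v)}\le8N3^NR.$$

## 3 Neurodynamic Flows

Call an instance $(A,y,\lambda,\beta,\tau)$ *admissible* if $A$ has no zero column, $\lambda>0$, $\beta\in[0,1]$, and $0<\tau\|A\|^2<1$. Instances are admissible unless stated otherwise. Put

$$\mu=\lambda\beta,\qquad f(x)=\lambda\|x\|_1-\mu\|x\|,\qquad g(x)=\tfrac12\|Ax-y\|^2,$$

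and let $B=I-\tau A^TA$ and $\vartheta=1-\tau\|A\|^2$, so that $\vartheta I\preceq B\preceq I$. Write

$$\partial F(z)=\{\nabla g(z)+\lambda u-\mu w:\ u\in\partial\|z\|_1,\ w\in\partial\|z\|\}.$$

A KKT point is a point with $0\in\partial F(z)$. The proximal map and its fixed points are

$$H(x)=\mathrm{Prox}_{\tau f}(x-\tau\nabla g(x)),\qquad FP=\{x:x\in H(x)\}.$$

If soft thresholding of $x-\tau\nabla g(x)$ at level $\tau\lambda$ gives a vector $w\ne0$, then (Lou & Yan, 2018, lemma 1)

$$H(x)=\{(1+\tau\mu/\|w\|)\,w\}.\tag{3.1}$$

Elsewhere $H$ may be multivalued. Our Lyapunov function is $\tau$ times the forward-backward envelope (see Themelis, Stella, & Patrinos, 2018):

$$E(x)=\min_z\left\{\tau F(z)+\tfrac12\|x-z\|_B^2\right\}.\tag{3.2}$$

**Lemma 3.** *The set of minimizers in equation 3.2 is $H(x)$. It is nonempty, $H$ has a closed graph, and $E$ is locally Lipschitz and coercive. There are $D,R_0,c_0>0$ such that the following hold for all $x$, all $z\in H(x)$, and $r=x-z$:*

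1. *$Br/\tau\in\partial F(z)$. In particular, every point of $FP$ is a KKT point.*
2. *$\|r-\tau A^TAx\|\le D$.*
3. *If $z$ has at least two nonzero entries, then $\|z\|\ge\tau\mu$.*
4. *If $\|x\|\ge R_0$, then $x^TBr\ge c_0\|x\|$, and hence $\|r\|\ge c_0$.*

**Proof.** Since $g$ is quadratic, the proximal objective and the objective in equation 3.2 differ by a term independent of $z$. If $f(z)=0$ and $z\neq0$, then $z$ is 1-sparse, so $Az\ne0$. By homogeneity,

$$f(z)+\|Az\|\ge c\|z\|.\tag{3.3}$$

Thus $F$ and $E$ are coercive. Continuity gives the existence of minimizers and the closed graph.

For $w\in\partial\|z\|$, the function $-\mu w^T(\cdot)$ majorizes $-\mu\|\cdot\|$ with equality at $z$. Substituting it in equation 3.2 gives a convex function minimized at $z$, whose optimality condition is item 1. That condition also reads $r=\tau(\nabla g(x)+\lambda u-\mu w)$, which gives item 2. Hence $H$ is locally bounded and $E$ is locally Lipschitz.

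For item 3, take a unit vector orthogonal to $z$ and supported in the support of $z$. The second derivative of the proximal objective in that direction is $1-\tau\mu/\|z\|$, and it must be nonnegative.

For item 4, put $p=Br/\tau$. Item 1 and equation 3.3 give $p^Tz=f(z)+(Az-y)^TAz\ge c\|z\|-C$. Therefore

$$x^TBr=\|r\|_B^2+\tau p^Tz\ge\vartheta\|r\|^2-\tau c\|r\|+\tau c\|x\|-\tau C\ge\tau c\|x\|-C'.\qquad\square$$

Let $\phi:(0,\infty)\to(0,\infty)$ and $\omega:[0,\infty)\to(0,\infty)$ be continuous and nondecreasing, and put $\Omega=\int_0^\infty dR/\omega(R)$. SWNF is

$$\dot x=-\omega(\|x\|)\,\phi(\|r\|)\,\frac r{\|r\|},\qquad r\in x-H(x),\quad x\notin FP,\tag{3.4}$$

with $r(t)$ measurable. FTSNF is the case $\omega\equiv1$, $\phi(\rho)=\alpha\rho^a+\gamma\rho^b$.

**Lemma 4.** *A trajectory starts from every point outside $FP$. Along every trajectory, almost everywhere,*

$$\dot E=\dot x^TBr\le-\sqrt\vartheta\,\|r\|_B\|\dot x\|.\tag{3.5}$$

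**Proof.** Existence is proved in the appendix. Let $x$ be any locally Lipschitz curve, let $x$ and $E\circ x$ be differentiable at $t$, and take $z\in H(x(t))$. The function $\tau F(z)+\frac12\|x(\cdot)-z\|_B^2-E(x(\cdot))$ is nonnegative and vanishes at $t$. Its derivative at $t$ is therefore zero, which is the equality. Along equation 3.4, $\dot x^TBr=-\|\dot x\|\|r\|_B^2/\|r\|$, and $\|r\|_B\ge\sqrt\vartheta\|r\|$. □

In particular, $E$ decreases strictly, and for every Borel function $\chi\ge0$,

$$\int_0^T\chi(E(x(t)))\,|\dot E|\,dt\le\int_{\mathbb R}\chi(v)\,dv.\tag{3.6}$$

Our first estimate controls the distance traveled.

**Theorem 1.** *Let $\Lambda_n=144(n+1)21^n$. For every admissible instance, every trajectory, and every $R>0$,*

$$\int_{\{t:\|x(t)\|\le R\}}\|\dot x\|\,dt\le\frac{\Lambda_nR}{\sqrt\vartheta},\qquad\int_0^T\phi(\|r\|)\,dt\le\frac{\Lambda_n\Omega}{\sqrt\vartheta}.\tag{3.7}$$

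*Moreover, $x(t)$ converges to a point of $FP$ as $t\uparrow T$.*

**Proof.** We represent $E$ by cubic polynomials with auxiliary variables. For a sign vector $\sigma\in\{-1,0,1\}^n$ with support $S\neq\emptyset$ and for $\zeta=(z,\ell,\kappa)\in\mathbb R^S\times\mathbb R^2$, let

$$\Phi_\sigma(x,\zeta)=\tau\left[g(z)+\lambda\sigma^Tz-\mu\ell+\tfrac\kappa2(\ell^2-\|z\|^2)\right]+\tfrac12\|x-z\|_B^2.$$

For $\sigma=0$, let $\Phi_0(x)=\tau g(0)+\frac12\|x\|_B^2$, with no auxiliary variables. Suppose that $z\in H(x)$ has sign $\sigma$, and if $z\ne0$, take $\ell=\|z\|$ and $\kappa=\mu/\ell$. Item 1 of lemma 3 gives

$$\Phi_\sigma=E(x),\qquad\nabla_\zeta\Phi_\sigma=0,\qquad\nabla_x\Phi_\sigma=Br.$$

Consider the times at which $\|x\|\le R$, the point $z=x-r$ has sign $\sigma$, and $\|\zeta\|\le J$. Apply lemma 2 to $(x,\zeta')\mapsto\Phi_\sigma(x,\zeta'/\epsilon)$ on the ball of radius $R+\epsilon J$. Because $\nabla_\zeta\Phi_\sigma=0$, the rescaling does not change the gradient at the points in question. Hence $\mathfrak m(E(x))\le\|Br\|\le\|r\|_B$, and equation 3.5 gives

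$$\|\dot x\|\le\frac{|\dot E|}{\sqrt\vartheta\,\mathfrak m(E)}.$$

By equation 3.6, the length covered at these times is at most $8N3^N(R+\epsilon J)/\sqrt\vartheta$, where $N\le n+|S|+2$. Let $\epsilon\to0$ and then $J\to\infty$. Summing over $\sigma$ proves the first bound, since

$$\sum_{k=0}^n\binom nk2^k\cdot8(2n+2)3^{n+k+2}=\Lambda_n.$$

Next, $\phi(\|r\|)=\|\dot x\|/\omega(\|x\|)$. For $h>0$, the set $\{R:1/\omega(R)>h\}$ is an interval $[0,R_h)$, and $\int_0^\infty R_h\,dh=\Omega$. Apply the first bound with radius $R_h$ and integrate over $h$ to get the second.

Finally, the trajectory is bounded because $E$ is coercive and decreasing. It therefore has finite length and a limit. If the limit were outside $FP$, the residual and the speed would lie between positive constants near it. Then $T$ would be finite, and lemma 4 would extend the trajectory, a contradiction. □

We next bound the residual near equilibria. For a sign vector $\sigma$ with support $S$, define

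$$F_\sigma(z)=g(z)+\lambda\sigma^Tz-\mu\|z\|,\qquad z\in\mathbb R^S.$$

The following lemma is a Łojasiewicz inequality with exponent $3/4$. That exponent is known for quadratics on a sphere or a ball (Gao, Liu, Chen, & Yuan, 2016; Jiang & Li, 2022), and our proof adapts the secular equation of trust-region theory.

**Lemma 5.** *Let $\mu>0$, and let $\bar z\in\mathbb R^S\setminus\{0\}$ satisfy $\sigma^T\bar z=\|\bar z\|_1$. For $z\in\mathbb R^S$ near $\bar z$,*

$$|F_\sigma(z)-F_\sigma(\bar z)|\le C\|\nabla F_\sigma(z)\|^{4/3}.$$

*For fixed $A,\lambda,\beta$ and almost every $y$, the power $4/3$ can be replaced by $2$ for all such $\sigma$ and $\bar z$.*

**Proof.** We may assume that $\nabla F_\sigma(\bar z)=0$. Then $A\bar z\ne0$, since otherwise $0=\bar z^T\nabla F_\sigma(\bar z)=f(\bar z)$, contrary to equation 3.3. Put

$$L=\|\bar z\|,\quad\kappa=\mu/L,\quad M=A_S^TA_S-\kappa I,\quad d=z-\bar z,\quad\epsilon=\kappa(1-L/\|z\|).$$

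Let $p=\nabla F_\sigma(z)$, $\delta=\|p\|$, and $\Delta=F_\sigma(z)-F_\sigma(\bar z)$. Completing the square in $\|z\|$ gives

$$\Delta=\tfrac12d^TMd+\tfrac\kappa2(\|z\|-L)^2,\qquad p=Md+\epsilon z,\qquad\|z\|=\frac{L\kappa}{\kappa-\epsilon}.$$

Let $\Pi$ be the projection onto $\ker M$. On the range of $M$, use coordinates in an orthonormal eigenbasis, with eigenvalues $\nu_i\ne0$. Then $\Pi p=\epsilon\Pi z$ and $d_i=-\epsilon\bar z_i/(\nu_i+\epsilon)+O(\delta)$. Hence

$$\Delta=U(\epsilon)+O(|\epsilon|\delta+\delta^2),\qquad U(\epsilon)=\frac{\epsilon^2}2\left(\sum_i\frac{\nu_i\bar z_i^2}{(\nu_i+\epsilon)^2}+\frac{\kappa L^2}{(\kappa-\epsilon)^2}\right).\tag{3.8}$$

*Case 1: $\Pi\bar z\ne0$ or $\epsilon=0$.* Then $\epsilon=O(\delta)$, and $\Delta=O(\delta^2)$.

*Case 2: $\Pi\bar z=0$ and $\epsilon\ne0$.* Expanding $\|z\|^2$ gives

$$\psi(\epsilon):=\frac{L^2\kappa^2}{(\kappa-\epsilon)^2}-\sum_i\frac{\nu_i^2\bar z_i^2}{(\nu_i+\epsilon)^2}=\|\Pi z\|^2+O(\delta)=O\!\left(\frac{\delta^2}{\epsilon^2}+\delta\right).\tag{3.9}$$

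Here $\psi(0)=0$, and differentiation shows that $U'=\epsilon\psi'/2$. Suppose that $\psi'(0)=\psi''(0)=0$. Then $\sum\bar z_i^2/\nu_i=-L^2/\kappa$ and $\sum\bar z_i^2/\nu_i^2=L^2/\kappa^2$, so

$$\sum_i\bar z_i^2(1/\nu_i+1/\kappa)^2=0.$$

This means that $M\bar z=-\kappa\bar z$, that is, $A\bar z=0$, which was excluded.

Thus $\psi$ vanishes to an order $k\in\{1,2\}$, and $U=O(|\epsilon|^{k+1})$. Equation 3.9 gives $\epsilon=O(\delta^{2/3})$ if $k=1$ and $\epsilon=O(\delta^{1/2})$ if $k=2$. By equation 3.8, $\Delta$ is $O(\delta^{4/3})$ or $O(\delta^{3/2})$, respectively.

For the last claim, consider the map $(z,y)\mapsto\nabla F_\sigma(z)$ on the open set where $Az\ne0$. A vector $v$ orthogonal to the range of its derivative satisfies $A_Sv=0$ and

$$\left[A_S^TA_S-\frac\mu{\|z\|}\left(I-\frac{zz^T}{\|z\|^2}\right)\right]v=0.$$

So $v$ is a multiple of $z$, and therefore $v=0$. By the parametric transversality theorem, for almost every $y$, all critical points of $F_\sigma$ with $Az\ne0$ are nondegenerate. At such points $\Delta=O(\delta^2)$. There are only finitely many $\sigma$. □

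**Theorem 2.** *For every admissible instance and every $R>0$, there are $c>0$ and a finite set $\mathcal V\subset E(\{\|x\|\le R\})$ such that*

$$\|x-z\|\ge c\,\operatorname{dist}(E(x),\mathcal V)^\theta\qquad\text{for }\|x\|\le R,\ z\in H(x),\tag{3.10}$$

*with $\theta=3/4$. One can take $\theta=1/2$ if $\beta=0$, and also, for fixed $A,\lambda,\beta$, for almost every $y$.*

**Proof.** The graph of $H$ over the ball is compact. It suffices to prove $|E(x)-E(\bar x)|\le C\|r\|^{1/\theta}$ for graph points $(x,z)$ near a given graph point $(\bar x,\bar z)$. This is immediate if $\bar x\ne\bar z$. If $\bar x=\bar z$, then

$$|E(x)-E(\bar x)|\le\tau|F(z)-F(\bar z)|+\tfrac12\|r\|^2.$$

If $z=0$, then also $\bar z=0$, and we are done. Otherwise let $\sigma=\operatorname{sign}(z)$. For $z$ near $\bar z$, the functions $F$ and $F_\sigma$ agree at both points, and $\|\nabla F_\sigma(z)\|\le\|r\|/\tau$ by lemma 3.

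If $\mu>0$ and $\bar z\ne0$, apply lemma 5. If $\mu=0$, then $F_\sigma$ is quadratic. If $\mu>0$ and $\bar z=0$, then $z$ is 1-sparse by item 3 of lemma 3, and $F_\sigma$ is quadratic on the half-axis containing $z$. These two cases follow because every quadratic polynomial $q$ satisfies $|q(z)-q(\bar z)|\le C\|\nabla q(z)\|^2$ near every point $\bar z$. □

We can now state the main result.

**Theorem 3.** *Fix $n\ge2$ and positive, continuous, nondecreasing gains $\phi,\omega$.*

1. ***All data.*** *SWNF is fixed-time convergent for every admissible instance if and only if*
$$\Omega<\infty\quad\text{and}\quad\int_0^1\frac{du}{\phi(u^3)}<\infty.$$

2. ***Almost all data.*** *It is fixed-time convergent for every admissible $(A,\lambda,\beta,\tau)$ and almost every $y$ if and only if*
$$\Omega<\infty\quad\text{and}\quad\int_0^1\frac{du}{\phi(u)}<\infty.$$
*The same conditions characterize fixed-time convergence for all admissible instances with $\beta=0$.*

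3. ***Data-independent budget.*** *Let $T_n^*$ be the supremum of the settling times over all trajectories of all admissible instances with $\tau\|A\|^2\le1/2$. It is finite if and only if $\Omega<\infty$ and $\phi(0^+)>0$. In that case,*
$$\frac{2^{\lfloor n/2\rfloor}}{8\sqrt n\,\omega(1)\,\phi(0^+)}\le T_n^*\le\frac{204(n+1)21^n\,\Omega}{\phi(0^+)}.\tag{3.11}$$

**Proof.** Existence and convergence follow from lemma 4 and theorem 1. Outside the ball of radius $R_0$, we have $\|r\|\ge c_0$. By equation 3.7, the total time spent there is at most $\Lambda_n\Omega/(\sqrt\vartheta\,\phi(c_0))$.

Inside the ball, equation 3.5 gives $|\dot E|\ge\vartheta\omega(0)\|r\|\phi(\|r\|)$. Let $\bar v$ be the maximum of $E$ on the ball, and recall that $E\ge0$. By equations 3.6 and 3.10, the total time spent inside is at most

$$\frac{2|\mathcal V|}{\vartheta\,\omega(0)}\int_0^{\bar v}\frac{dv}{cv^\theta\phi(cv^\theta)}.\tag{3.12}$$

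For $\theta=3/4$, the substitution $cv^{3/4}=u^3$ turns the integrand into $4c^{-4/3}du/\phi(u^3)$. For $\theta=1/2$, the substitution $cv^{1/2}=u$ turns it into $2c^{-2}du/\phi(u)$. Neither time bound involves the initial point. This proves sufficiency in items 1 and 2.

In item 3, $\vartheta\ge1/2$, so equation 3.7 gives $\phi(0^+)T\le\sqrt2\Lambda_n\Omega$. This is the upper bound. Necessity in all three items and the lower bound are proved in section 5. □

**Remark 1.** Theorem 2 of Zhao et al. (2022) rests on a global contraction estimate. Its proof applies RIP to vectors that need not be sparse, and it uses a Lipschitz constant for $\nabla\|\cdot\|$ that is finite only away from the origin. Theorem 3 needs neither RIP nor a bound on $\lambda\beta$, and it allows multiple, nonisolated, and degenerate equilibria. In items 1 and 2, the budget depends on the instance and is not in closed form.

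**Remark 2.** Our step condition involves $\|A\|$ rather than an RIP constant, and its constant cannot be increased. Take $A=I$, $y=\lambda\mathbf 1$, $\beta>0$, and $\tau>1$. Every $z\ge0$ with $\|z\|=\mu$ minimizes $F$, and $B$ is negative definite. For any $x$, a minimizer $z\ne x$ gives a smaller value than $z=x$ in equation 3.2. Hence $FP$ is empty.

## 4 Some Corollaries of SWNF

In this section, $\phi(\rho)=\alpha\rho^a+\gamma\rho^b$, with $\alpha,\gamma>0$ and $0\le a\le1<b$. The value $a=0$ gives a normalized flow in the sense of Cortés (2006).

**Corollary 1.** *Let $n\ge2$ and $\omega(R)=1+R^2$. Among admissible instances, SWNF has the following properties:*

1. *It is fixed-time convergent for all data if and only if $a<1/3$.*
2. *It is fixed-time convergent for all $(A,\lambda,\beta,\tau)$ and almost every $y$ if and only if $a<1$.*
3. *$T_n^*<\infty$ if and only if $a=0$, and then $T_n^*\le321(n+1)21^n/\alpha$.*

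**Proof.** Apply theorem 3 with $\Omega=\pi/2$. □

**Corollary 2** (FTSNF). *Let $\omega\equiv1$. Take an admissible instance, and suppose either that $a<1/3$ or that $a<1$ and theorem 2 holds with $\theta=1/2$. Then $T\le C(1+\|x(0)\|)$. If $\ker A\ne\{0\}$, this order of growth is attained. If $\ker A=\{0\}$, then $T$ is bounded.*

**Proof.** Equation 3.12 bounds the time spent in the ball of radius $R_0$. Outside that ball, $\|x\|_B$ decreases by item 4 of lemma 3, so $\|x(t)\|\le\vartheta^{-1/2}\max\{R_0,\|x(0)\|\}$. The speed there is at least $\phi(c_0)$, and theorem 1 gives the upper bound. The lower bound is equation 5.1.

If $A$ is injective, items 2 and 4 of lemma 3 give $\|r\|\ge c\|x\|$ outside the ball. By theorem 1, the time spent in the shell $2^jR_0\le\|x\|\le2^{j+1}R_0$ is then $O(2^{j(1-b)})$, which is summable. □

Under RIP, a direct argument gives a closed-form budget.

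**Proposition 1.** *Let $\omega(R)=1+R^2$, $a<1$, $\tau\|A\|^2\le1/2$, and $\eta_{2s}<4/\sqrt{41}$. Let $x^*$ be an $s$-sparse KKT point, and put $\nu=\sqrt s/C_1$ and $K=C_2+\|y-Ax^*\|/(\lambda\nu)$. Assume that*

$$5\beta\le\nu,\qquad5\lambda\beta K^2\le\|x^*\|,\tag{4.1}$$

*which is automatic for $\beta=0$. Then $x^*$ is the global minimizer, and every trajectory reaches it within*

$$T_{\max}=\frac{\|x^*\|+\pi/2}{c_2\min\{\alpha,\gamma\}}+\frac{\sqrt2\,(c_2/c_1)^{1-a}}{\alpha(1-a)\,c_1^{(1+a)/2}},$$

*where $c_1=\min\{1/8,\,3\tau/(80K^2)\}$ and $c_2=3\tau\lambda\nu/40$.*

**Proof.** Take $p=\nabla g(z)+\lambda u-\mu w\in\partial F(z)$, and write the KKT condition as $0=\nabla g(x^*)+\lambda u^*-\mu w^*$. Put $e=z-x^*$ and $W=(u-u^*)^Te\ge0$. By convexity,

$$\|z\|_1-\|x^*\|_1\le W+e^Tu^*\le W+\|y-Ax^*\|\|Ae\|/\lambda+\beta\|e\|.$$

Lemma 1 and equation 4.1 give $\frac45\|e\|\le W/\nu+K\|Ae\|$. Multiply by $h=\min\{\lambda\nu,\|e\|/K^2\}$ and use $hK\|Ae\|\le\|Ae\|^2+h\|e\|/4$ to obtain

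$$\lambda W+\|Ae\|^2\ge\tfrac{11}{20}h\|e\|.$$

If $\mu>0$, then $\|w-w^*\|\le2\min\{1,\|e\|/\|x^*\|\}$, so $\mu\|w-w^*\|\le\frac25h$ by equation 4.1. Consequently,

$$p^Te=\|Ae\|^2+\lambda W-\mu(w-w^*)^Te\ge\tfrac3{20}h\|e\|.$$

Thus $x^*$ is the only KKT point. Global minimizers belong to $FP$, so $FP=\{x^*\}$.

Along a trajectory, take $z=x-r$ and $p=Br/\tau$. Let $V=\|x-x^*\|_B$ and

$$G=(x-x^*)^TBr=\|r\|_B^2+\tau p^Te.$$

Then $\|r\|^2\le2G$. Since one of $\|r\|$ and $\|e\|$ is at least $V/2$, we also have $G\ge\min\{c_1V^2,c_2V\}$. Finally, $V\dot V=-\omega(\|x\|)\phi(\|r\|)G/\|r\|$.

For $V\ge c_2/c_1$, use $\phi(\rho)\ge\min\{\alpha,\gamma\}\rho$ and $\|x\|\ge V-\|x^*\|$ to get

$$\dot V\le-c_2\min\{\alpha,\gamma\}\left(1+(V-\|x^*\|)_+^2\right).$$

For $V\le c_2/c_1$, use $\phi(\|r\|)/\|r\|\ge\alpha(2G)^{(a-1)/2}$ to get

$$\dot V\le-\frac\alpha{\sqrt2}\,c_1^{(1+a)/2}V^a.$$

Integrating these inequalities gives the two terms of $T_{\max}$. □

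## 5 Worst-Case Examples

The following examples complete the proof of theorem 3.

**5.1 Example 1: Underdetermined Data.** Take any admissible instance with $\ker A\ne\{0\}$. Let $\Pi$ be the projection onto $\ker A$, and choose a coordinate unit vector $d$ with $\Pi d\ne0$. Start at $Jd$ with $J$ large, and use the time $s=\int\|\dot x\|/\|r\|\,dt$, in which $dx/ds=-r$.

Let $\kappa$ be the least positive eigenvalue of $\tau A^TA$. Item 2 of lemma 3 gives

$$\|(I-\Pi)x\|\le Je^{-\kappa s}+D/\kappa,\qquad\|\Pi x\|\ge J\|\Pi d\|-Ds.$$

For large $J$, we therefore have $\|x\|\ge J\|\Pi d\|/2>R_0$ up to $s=\kappa^{-1}\log J$. From then on, $\|r\|\le\bar\rho$ for a constant $\bar\rho$ independent of $J$. Since $FP$ lies in the ball of radius $R_0$,

$$T\ge\frac1{\phi(\bar\rho)}\int_{R_0}^{J\|\Pi d\|/2}\frac{dR}{\omega(R)}.\tag{5.1}$$

Hence $\Omega<\infty$ is necessary in all three items.

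For $\omega\equiv1$, the bound is linear in $J$. It applies in particular to RIP matrices with $m<n$, to $\beta=0$, and to arbitrarily small $\tau$. Thus theorem 2 of Zhao et al. (2022) and theorem 2 of Garg and Baranwal (2020) fail as stated, even for 1-sparse initial points.

**5.2 Example 2: A Regular Minimizer.** Take $A=I$, $\beta=0$, $\tau=1/2$, and any $y$. Then $H$ is nonexpansive with a single fixed point $x^*$, so $\|r\|\le2\|x-x^*\|$. On a given trajectory, $\omega\le\bar\omega$ for some constant $\bar\omega$. Hence

$$T\ge\int_0^{\|x(0)-x^*\|}\frac{du}{\bar\omega\,\phi(2u)}.$$

This proves the remaining necessity in item 2.

**5.3 Example 3: A Degenerate Minimizer.** This example and the next use one construction. Fix $\beta\in(0,1]$, $\eta\in(0,1)$, and $L>0$, and let $q$ be a quadratic polynomial with $\|\nabla^2q\|\le\eta$. Choose

$$A=(I+\nabla^2q)^{1/2},\qquad\lambda=L/\beta,\qquad A^Ty=\lambda\mathbf 1-\nabla q(0),\qquad\tau=1/4.$$

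Then $\tau\|A\|^2\le1/2$, and all RIP constants of $A$ are at most $\eta$. After dropping an additive constant from $F$, and the corresponding one from $E$,

$$F(x)=q(x)+\tfrac12(\|x\|-L)^2+2\lambda\|x_-\|_1.\tag{5.2}$$

Now let $L=1$, $e=\mathbf 1/\sqrt n$, and $q(x)=\frac\eta2(e^Tx-1)^2$. The point $e$ is the unique minimizer of $F$ and of $E$. In the open positive orthant, the KKT equation is

$$\eta(e^Tx-1)e+(1-1/\|x\|)x=0,$$

and its only solution there is $e$. Trajectories that start near $e$ therefore stay near it and converge to it.

Near $e$, equation 3.1 applies with $w=Bx+\tau\eta e$. Write $x=ue+ve'$, where $e'$ is a unit vector orthogonal to $e$. Then

$$w=((1-\tau-\tau\eta)u+\tau\eta)e+(1-\tau)ve'.$$

This plane is invariant. In the time $s$ of example 1, the flow has the form

$$u'=P(u,v^2),\qquad v'=vQ(u,v^2),$$

where $P,Q$ are smooth, $P(u,0)=-\tau(1+\eta)(u-1)$, and $Q(1,0)=0$. Near $e$, it follows that $|Q|\le C(|P|+v^2)$.

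On the curves $|P|=v^3$, for small $v>0$,

$$|P|'\le-cv^3+Cv^4<-Cv^5\le(v^3)'.$$

Start with $P=0$ and a small $v>0$. The trajectory then keeps $v>0$ and $|P|\le v^3$, so $\|r\|\le Cv^3$. Since $v\to0$,

$$T\ge\int_0^{v(0)}\frac{dv}{\omega(2)\,\phi(Cv^3)}.$$

This proves the remaining necessity in item 1, even for arbitrarily small RIP constants.

**5.4 Example 4: An Exponentially Long Trajectory.** We encode the iterated tent map in equation 5.2. The idea comes from Nesterov's Chebyshev–Rosenbrock functions (Gürbüzbalaban & Overton, 2012; Jarre, 2013).

Let $k=\lfloor n/2\rfloor-1$ and $L=\sqrt{k+2}$. Write $x=(s_0,u_1,v_1,\dots,u_k,v_k,o)$, where $o$ holds the remaining one or two coordinates. For $1\le i\le k$, put

$$s_i=u_i+v_i,\qquad\ell_i=2s_{i-1}-1,\qquad e_i=u_i-v_i-\ell_i.$$

With $\kappa=\eta/17$ and $0<\epsilon\le1/2$, define

$$q(x)=\epsilon s_0+\kappa\sum_{i=1}^k\left(\tfrac12e_i^2+u_iv_i\right).$$

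The Hessian form of the sum is $\|u\|^2+\|v\|^2+\|\tilde\ell\|^2-2\tilde\ell^T(u-v)$, where $\tilde\ell_i=2s_{i-1}$. Its absolute value is at most $17\|x\|^2$, so the construction applies.

*Step 1: The sublevel set is thin.* If $\kappa\|x\|>\lambda$, then $\|x\|>17L$, and

$$F\ge\tfrac12\left(\tfrac{16}{17}\right)^2\|x\|^2-\tfrac1{34}\|x\|^2-\tfrac12\|x\|>1.$$

Otherwise, the inequality $\sum u_iv_i\ge\sum(u_iv_i)_+-\|x\|\|x_-\|_1$ gives

$$F\ge\epsilon(s_0)_++\kappa\sum_i\left(\tfrac12e_i^2+(u_iv_i)_+\right)+\tfrac12(\|x\|-L)^2+\tfrac\lambda2\|x_-\|_1.$$

Thus $F\ge0$. By compactness, for small $\epsilon$ the set $\{F\le\epsilon\}$ lies in any prescribed neighborhood of

$$\Gamma=\{x\ge0:\ \|x\|=L,\ s_0\le1,\ u_i=(\ell_i)_+,\ v_i=(\ell_i)_-\text{ for all }i\}.$$

On $\Gamma$, we have $s_i=|2s_{i-1}-1|\in[0,1]$ and $\|o\|\ge1$.

*Step 2: For small $\epsilon$, every KKT point with $F\le\epsilon$ has $s_0=0$.* At such a point, some coordinate of $o$ is positive, and stationarity in that coordinate gives $\|x\|=L$. The remaining conditions are $\partial_jq=0$ if $x_j>0$, $\partial_jq\in[0,2\lambda]$ if $x_j=0$, and $\partial_jq=2\lambda$ if $x_j<0$. The last alternative is impossible near $\Gamma$, because $|\partial_jq|\le1<2\lambda$ on $\Gamma$. So $x\ge0$.

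With $e_{k+1}=0$, the partial derivatives are

$$\partial_{u_i}q=\kappa(u_i-\ell_i-2e_{i+1}),\qquad\partial_{v_i}q=\kappa(v_i+\ell_i-2e_{i+1}),\qquad\partial_{s_0}q=\epsilon-2\kappa e_1.$$

If $e_{i+1}=0$, the conditions force $u_i=(\ell_i)_+$ and $v_i=(\ell_i)_-$, so $e_i=0$. Downward induction gives $\partial_{s_0}q=\epsilon>0$, and hence $s_0=0$.

*Step 3: The trajectory is long and its residual is small.* Start at a point of $\Gamma$ with $s_0=1$, where $F=\epsilon$. Then $E\le\tau\epsilon$ throughout. By equation 3.2, $F(x-r)\le\epsilon$ and $\|r\|\le\sqrt\epsilon$. The trajectory therefore stays close to $\Gamma$, and by step 2, $s_0$ passes from 1 to 0.

On $\Gamma$, the value of $s_k$ alternates between 0 and 1 at the points $s_0=j2^{-k}$, $0\le j\le2^k$. For small $\epsilon$, the trajectory thus makes $2^k$ successive changes in $s_k$, each of size at least $3/4$. Each requires length at least $1/2$. The total length is at least $2^{k-1}$, within the ball of radius $2L$.

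This holds for all gains. Dividing $y$ and $\lambda$ by $2L$ divides all orbits and residuals by $2L$. Since $L\le\sqrt n$, the rescaled instance has

$$T\ge\frac{2^{k-1}}{2L\,\omega(1)\,\phi(\sqrt\epsilon)}\ge\frac{2^{\lfloor n/2\rfloor}}{8\sqrt n\,\omega(1)\,\phi(\sqrt\epsilon)}.$$

Letting $\epsilon\to0$ proves the necessity of $\phi(0^+)>0$ and the lower bound in equation 3.11. This completes the proof of theorem 3. □

## 6 Conclusion

For admissible instances of the $L_{1-\beta2}$ model, fixed-time convergence of SWNF is decided by two integrals. One concerns the state gain at infinity, and the other concerns the residual gain at zero. With the weight $1+\|x\|^2$ and power gains, the exact conditions are $a<1$ for almost every observation, $a<1/3$ for all data, and $a=0$ for a data-independent budget when $\tau\|A\|^2\le1/2$. In general, the limit is a KKT point and need not be a global minimizer. We have not determined the exact exponential rate in equation 3.11, or whether a budget polynomial in $n$ holds for this flow when $\beta=0$.

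## Appendix

**Proof of lemma 2.** Let $G=\|\nabla\Phi\|^2$ and $\Sigma=\{(\xi,\xi_0)\in\mathbb R^{N+1}:\|\xi\|^2+\xi_0^2=R^2\}$. The sphere $\Sigma$ projects onto the ball. Define $\Theta:\Sigma\times\mathbb R^2\to\mathbb R^{N+1}$ by

$$\Theta(\xi,\xi_0,\kappa_1,\kappa_2)=(\nabla G(\xi)-\kappa_1\nabla\Phi(\xi)-\kappa_2\xi,\ -\kappa_2\xi_0).$$

By Sard's theorem, $\Theta$ has arbitrarily small regular values $e$. For each of them, $Z=\Theta^{-1}(e)$ is a smooth one-dimensional manifold.

Fix $i\in\{1,\dots,N\}$. For almost every $h\in[-R,R]$, the points of $Z$ with $\xi_i=h$ are nondegenerate solutions of a square polynomial system. It has $N$ equations of degree at most 3, two of degree 2, and one of degree 1. Bézout's theorem allows at most $4\cdot3^N$ such points. The area formula then gives

$$\int_Z\|d\xi\|\le\sum_{i=1}^N\int_Z|d\xi_i|\le8N3^NR.$$

Let $v$ be a regular value of $\Phi|_\Sigma$ with $\mathfrak m(v)<\infty$. Minimize $G-e^T(\xi,\xi_0)$ on $\Sigma\cap\{\Phi=v\}$. By Lagrange's rule, the minimizer lifts to a point of $Z$, and at that point $0<G\le\mathfrak m(v)^2+2R\|e\|$. Almost every $v$ is regular, so the area formula yields

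$$\int\frac{dv}{\sqrt{\mathfrak m(v)^2+2R\|e\|}}\le\int_{Z\cap\{G>0\}}\frac{|d\Phi|}{\sqrt G}\le\int_Z\|d\xi\|.$$

The function $\mathfrak m$ is lower semicontinuous and hence measurable. Let $e\to0$ and apply Fatou's lemma. □

**Existence of trajectories.** We follow the energy argument of Bressan, Cellina, and Colombo (1989). Given $x_0\notin FP$ and a step $\delta=1/j$, form the Euler polygon $\xi^\delta$ on $[0,1]$ with

$$\xi_0=x_0,\qquad\xi_{i+1}=\xi_i-\delta r_i,\qquad r_i\in\xi_i-H(\xi_i).$$

Using $z=\xi_i-r_i$ in equation 3.2 gives

$$E(\xi_{i+1})\le E(\xi_i)-\delta(1-\delta/2)\|r_i\|_B^2.$$

The polygons are therefore uniformly bounded and uniformly Lipschitz. A subsequence converges uniformly to a curve $\xi$, with derivatives converging weakly in $L^2$. Since $H$ is locally bounded with a closed graph, Mazur's lemma gives $\xi'\in\operatorname{conv}H(\xi)-\xi$ almost everywhere.

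The chain rule in the proof of lemma 4 holds for every $z\in H(\xi)$ and is affine in $z$. It thus extends to the convex hull and gives $(E\circ\xi)'=-\|\xi'\|_B^2$. Hence

$$\int_0^1\|\xi'\|_B^2=E(x_0)-E(\xi(1))\ge\limsup_{\delta\to0}\int_0^1\|(\xi^\delta)'\|_B^2.$$

The derivatives therefore converge strongly, and almost everywhere along a further subsequence. The closed graph gives $\xi'\in H(\xi)-\xi$.

On a short initial interval, $\xi$ avoids $FP$ and $\|\xi'\|$ lies between positive constants. The bi-Lipschitz time change $dt=\|\xi'\|\,ds/(\omega(\|\xi\|)\phi(\|\xi'\|))$ yields a local solution of equation 3.4. Zorn's lemma extends it to a trajectory. □
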